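# Pebble Motion on Trees Above the Shortest-Path Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving labeled pebbles to their goals on an $n$-vertex tree takes at least $L$ moves, where $L$ is the sum of the start–goal distances. Every step that a pebble takes away from its goal adds two more. Minimizing the number of moves was recently proved NP-hard, whereas deciding whether $L$ moves suffice is polynomial. This paper studies the budgets in between. We decide whether $L+2k$ moves suffice in time $f(k)\,n^{k+O(1)}$, for any tree and any number of pebbles. Under the Strong Exponential Time Hypothesis, the exponent is optimal up to the additive constant: no fixed $k\ge2$ admits time $O(n^{k-\varepsilon})$. This lower bound holds on trees of maximum degree 3, even if only one designated pebble needs to leave its shortest path. In the same setting the problem is NP-hard and W[2]-hard in $k$. Finally, one additional edge makes the case $k=0$ hard: deciding whether $L$ moves suffice is NP-complete on graphs of maximum degree 3 with a single cycle, of length five.

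**Keywords:** Pebble Motion on Trees, Multi-Agent Path Finding, Parameterized Complexity, Flow Augmentation

## 1 Introduction

In *Pebble Motion on Graphs* (PMG), labeled pebbles occupy distinct vertices and step, one at a time, to empty neighbors. The task is to bring every pebble to its goal in as few moves as possible. The restriction to trees, *Pebble Motion on Trees* (PMT), is also the total-distance version of Multi-Agent Path Finding on trees.

Feasibility has long been known to be polynomial [15], and on trees it can be tested in linear time [3]. The optimization problem on trees was shown to be NP-hard only in 2026, by Geft [11] and independently by Koyfman et al. [16]. Both works also identify a tractable case. If $L$ is the sum of the start–goal distances, one can decide in polynomial time whether $L$ moves suffice. Geft derives this from an *atomicity lemma*: on a tree, a pebble that follows its shortest path can be made to traverse it without interruption. On 2D subgrids the same decision problem is NP-hard [12], as is coordination along given paths [1].

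Parameterized algorithms have addressed other regimes. Deligkas et al. [8] minimize total distance when the number of pebbles and the treewidth are small. Bousquet et al. [5] let each token travel once and study the difficulty of assigning goals. Bentert et al. [4] ask how far simultaneous motion can bring the completion time below the sum of distances.

**Backward moves.** A move on a tree either approaches the pebble's goal or recedes from it. Call the second kind *backward*. A solution with $k$ backward moves has length exactly $L+2k$. The two tree results above therefore raise a question that, to our knowledge, has not been asked:

> *What does each backward move cost in running time?*

The known results leave both extremes open. Geft's reduction turns a feedback arc set of size $k$ into $k$ backward moves, and Feedback Arc Set is fixed-parameter tractable [7], so PMT might be too. On the other hand, we know of no earlier polynomial algorithm even for $k=1$.

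### Our Results

Under the Strong Exponential Time Hypothesis (SETH), the answer is one factor of $n$ per backward move, up to a fixed polynomial and a function of $k$. Table 1 summarizes the results, all of which concern labeled pebbles.

**Table 1.** Deciding whether a given number of moves suffices.

| Graph type | Work | Budget | Result |
|---|---|---|---|
| 2D subgrids | [12] | $L$ | NP-hard |
| Trees | [11, 16] | $L$ | polynomial |
| Trees | [11, 16] | arbitrary | NP-hard |
| **Trees** | **Theorem 4** | $L+2k$ | time $f(k)\,n^{k+O(1)}$ |
| **Trees, max. degree 3** | **Theorem 7** | $L+2k$ | W[2]-hard; under SETH, no $O(n^{k-\varepsilon})$ time for $k\ge2$ |
| **Tree plus one edge, max. degree 3** | **Theorem 8** | $L$ | NP-hard |

- **An exact algorithm.** Guessing the pebble and the edge of each backward move would take about $n^{2k}$ guesses. We show that about $n^k$ suffice, because the pebbles that make shallow detours can be found afterwards by a cut computation. This step uses the flow augmentation of Kim, Kratsch, Pilipczuk and Wahlström [14].

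- **Hardness with one detoured pebble.** In [11], the labeled problem is hard because one must choose *which* pebbles step aside. We show that it is also hard to choose *where* a single known pebble steps aside. The reduction gives the SETH bound. Unless P = NP, it also rules out approximating the number of moves above $L$ within a factor $c\log n$, for some $c>0$.

- **Hardness with one cycle.** Atomicity fails on a cycle, where pebbles may have to wait. A single cycle on five vertices is enough to make the budget $L$ NP-hard.

## 2 Problem Definitions and Notation

Let $G$ be a connected undirected graph with $n$ vertices and distance function $d$. Each pebble $p$ has a start $s_p$ and a goal $t_p$. The starts are distinct, and so are the goals. Put $L=\sum_p d(s_p,t_p)$ and $[H]=\{1,\dots,H\}$.

**Definition 1 (PMG and PMT).** A *move* takes one pebble to an adjacent empty vertex. A *solution* is a sequence of moves that takes every pebble from its start to its goal. PMG asks for a shortest solution, and PMT is the case where $G$ is a tree.

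On a tree, $P_p$ denotes the path from $s_p$ to $t_p$. A move of $p$ is *backward* if it increases the distance from $p$ to $t_p$. As in [11], a pebble is *direct* if its walk is $P_p$ and *detoured* otherwise.

**Definition 2 (Stops and slides).** Let $u,v,w$ be consecutive vertices in the walk of a pebble. This visit to $v$ is a *stop* if $u$ and $w$ lie in the same component of $G-v$. Cutting the walk at its stops divides it into *slides*. A pebble that never moves is given a single one-vertex slide. A solution is *atomic* if the moves of each slide are consecutive.

On a tree, a stop is a reversal $u,v,u$, and one of its two moves is backward. Thus $k$ backward moves give at most $2k$ stops, each at an endpoint of a backward move.

The next lemma extends Geft's atomicity lemma from shortest paths in trees to arbitrary walks in graphs. The exchange argument is the one in [11].

**Lemma 3.** *Every slide is a simple path, and every solution can be reordered into an atomic solution with the same walks.*

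*Proof.* We maintain a partition of the solution into blocks, each consisting of consecutive moves of one pebble along a simple path. Initially every move is a block. Adjacent blocks on disjoint vertex sets can be exchanged.

Let $B$ and $B'$ be successive blocks of a pebble that meet at a visit to $v$ that is not a stop. Then $B-v$ and $B'-v$ lie in different components of $G-v$, so $BB'$ is a simple path. Every block between $B$ and $B'$ avoids $v$, and so lies in one component of $G-v$. Move those in the component of $B'-v$ to just before $B$, and the others to just after $B'$, keeping the order within each group. Now merge $B$ and $B'$. Repeat until the blocks are the slides. ∎

For a tree instance, the *dependency digraph* $\Gamma$ (cf. [6]) has an arc $p\to q$, for $p\ne q$, whenever $s_p\in P_q$ or $t_q\in P_p$. If $p$ and $q$ are direct in an atomic solution, this arc forces $p$ to slide before $q$. Hence deleting the detoured pebbles of any solution makes $\Gamma$ acyclic. Conversely, if $\Gamma$ is acyclic, sliding the pebbles in topological order gives a solution of length $L$.

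## 3 Tractability of few backward moves

**Theorem 4.** *Given a PMT instance and an integer $k\ge0$, one can find a solution with at most $L+2k$ moves, or report that none exists, in deterministic time $2^{k^{O(1)}}n^{k+O(1)}$.*

*Proof.* Assume $k\ge1$. By exhaustive search, find a set $Y$ of at most $k$ pebbles such that $\Gamma-Y$ is acyclic. If there is none, reject.

We describe the guesses with reference to a hypothetical atomic solution $\mathcal S$ with at most $k$ backward moves. The algorithm tries all possibilities.

**Named pebbles.** Let $Z$ be the set of endpoints of backward moves in $\mathcal S$, so $|Z|\le2k$. Call a pebble $x$ *deep* if its walk reaches distance 2 from $P_x$. We guess $Z$ and the set of deep pebbles.

This takes only $k^{O(k)}n^k$ guesses. A deep pebble $x$ makes two backward moves $u\to v$ and $v\to w$, where $u$ is the neighbor of $v$ toward $t_x$. The first move is determined by the second together with $x$. List the backward moves as directed edges, and for each deep $x$ replace one such move $u\to v$ by the name $x$ and a pointer to $v\to w$. The list has at most $k$ entries, each with at most $(k+2)n$ possible values. It determines both $Z$ and the deep pebbles.

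A pebble is *named* if it is deep, belongs to $Y$, or has its start or goal in $Z$. All other pebbles are *anonymous*. A *terminal* is a start or goal of an anonymous pebble. No terminal lies in $Z$.

**The script.** An *itinerary* is a walk divided into simple paths, again called slides, with strictly increasing integer times. Its *footprint* at time $\tau$ is the vertex set of its slide at that time. If it has no slide at time $\tau$, the footprint is the vertex where it rests. Two itineraries are *disjoint* if their footprints are disjoint at every time.

At most $6k$ pebbles are named or detoured, and together they make $m\le8k$ slides in $\mathcal S$. Give these slides the times $2,4,\dots,2m$ in order, and put $H=2m+1$.

Consider an anonymous detoured pebble with stops $z_1,\dots,z_g$, whose first and last slides have times $a<b$. Shrink its first slide to $z_1$ and its last slide to $z_g$, and forget its identity. The result is a *phantom*. It appears at $z_1$ at time $a$, performs the intermediate slides, and vanishes from $z_g$ after time $b$. Its footprint is empty outside $[a,b]$. Each phantom $\rho$ has a budget $k_\rho$, the number of backward moves of the forgotten pebble.

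The *script* consists of the at most $k$ phantoms and the itineraries of the named pebbles. All stops lie in $Z$, so there are only $k^{O(k)}$ possible scripts. We guess one. We discard it unless its members are pairwise disjoint, and the budgets and the backward moves of the named pebbles total at most $k$.

We also guess a *coloring* that assigns a phantom to each anonymous pebble, such that each forgotten pebble receives its own phantom. By derandomized color coding [2] (see [14, Theorem 2.3]), it suffices to try $k^{O(k)}\log n$ colorings.

**Options.** Fix an anonymous pebble $p$. Let $A_p$ be the set of odd times $i\in[H]$ for which the itinerary "slide along $P_p$ at time $i$" is disjoint from every member of the script.

Let $\rho$ be the phantom assigned to $p$, with $a,b,z_1,\dots,z_g$ as above. Let $W_p$ be the itinerary that slides from $s_p$ to $z_1$ at time $a$, follows $\rho$, and slides from $z_g$ to $t_p$ at time $b$. We say that $p$ *fits* if:

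1. $W_p$ is disjoint from all members of the script other than $\rho$;
2. $W_p$ stays within distance 1 of $P_p$; and
3. $W_p$ has at most $k_\rho$ backward moves, each with both endpoints in $Z$.

If there are no phantoms, all pebbles get one dummy color and none fits.

The *options* of $p$ are pairs of times, each with an itinerary:

- For $i\in A_p$, the option $(i,i)$ slides along $P_p$ at time $i$.
- If $p$ fits, it also has an option $(i,j)$ whenever $a\le i<j\le b$, $i\in A_p\cup\{a\}$ and $j\in A_p\cup\{b\}$. Here $p$ slides to the vertex of $\rho$ at time $i$, follows $\rho$, and slides from the vertex of $\rho$ to $t_p$ at time $j$. Such an option is *open*.

The solution $\mathcal S$ uses only the open option $(a,b)$. We allow a pebble to join its phantom late or leave it early because this makes the options closed under minimum and maximum.

Suppose that $p$ fits and $v$ is a terminal. By condition 3, $W_p$ traverses no edge at $v$ in both directions. It therefore visits $v$ exactly once if $v\in P_p$, and never otherwise. In the first case $v$ lies on exactly one slide, since $v\notin Z$. Let $\theta_p(v)$ be the time of that slide. If $p$ does not fit, set $\theta_p(v)=1$.

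**Lemma 5.** *The itinerary of an option $(i,j)$ of $p$ has the following properties.*

*(a) It is disjoint from every member of the script, except possibly $\rho$ if the option is open.*

*(b) It has at most $k_\rho$ backward moves if the option is open, and none otherwise.*

*(c) It avoids all terminals outside $P_p$. Each terminal $v\in P_p$ lies on exactly one of its slides, whose time is the median $\operatorname{med}(i,\theta_p(v),j)$.*

*Proof.* All three are immediate for $i=j$, so let $i<j$.

For (a), first consider the times up to $i$. If $i=a$, the footprints are those of $W_p$. Otherwise $i\in A_p$, and the footprints before time $i$ are those of the option $(i,i)$. By condition 2, the footprint at time $i$ is then contained in $P_p\cup\{z\}$, where $z$ is the vertex of $\rho$ at that time. No other member of the script meets this set at time $i$. The times from $j$ onward are symmetric. Strictly between $i$ and $j$, the footprints are those of $\rho$.

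For (b) and (c), the itinerary is obtained from $W_p$ by shortcutting. The slides with times at most $i$ are replaced by the tree path between their two ends, and so are the slides with times at least $j$. This does not lengthen the walk, which gives (b). Each new slide is contained in the union of the slides that it replaces, which gives (c). ∎

**A constraint system.** Introduce variables $i_p,j_p\in[H]$ for each anonymous pebble $p$, and write $\pi_p(v)=\operatorname{med}(i_p,\theta_p(v),j_p)$. For distinct anonymous pebbles $p$ and $q$ we require:

- **(C0)** $(i_p,j_p)$ is an option of $p$.
- **(C1)** If $s_q\in P_p$, then $i_q\le\pi_p(s_q)$.
- **(C2)** If $t_q\in P_p$, then $\pi_p(t_q)\le j_q$.
- **(C3)** At most one pebble of each color has $i_p<j_p$.

**Correctness.** Suppose the guesses agree with $\mathcal S$. Each forgotten pebble fits, where condition 2 holds because it is not deep. Give it the option $(a,b)$. Give each direct anonymous pebble the option $(i,i)$, where $i$ is the odd time that marks its position among the scripted slides of $\mathcal S$. This satisfies (C0) and (C3). In $\mathcal S$, a pebble $p$ can pass $s_q$ only after the first slide of $q$, and can pass $t_q$ only before the last slide of $q$. Lemma 5(c) now gives (C1) and (C2).

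Conversely, suppose the system is satisfied for some guess. Execute the itineraries of the named pebbles and of the chosen options in order of time. By (C3), at most one pebble slides at each even time. Only anonymous pebbles slide at odd times, and we break ties by a topological order of $\Gamma-Y$.

We check that a slide of $p$ at time $\tau$ is not blocked by another pebble $q$. If either is named, their itineraries are disjoint. Otherwise there are three cases.

- *$q$ has made its first slide but not its last.* Then $q$ has an open option and sits in the footprint of its phantom. By (C3) and Lemma 5(a), $p$ avoids this footprint.
- *$q$ has not made its first slide.* Then $i_q\ge\tau$. If $s_q$ lies on the slide of $p$, then $s_q\in P_p$ and $\tau=\pi_p(s_q)$ by Lemma 5(c), so (C1) gives $i_q=\tau$. But $\Gamma$ has the arc $q\to p$, so $q$ would have gone first.
- *$q$ has made its last slide.* Then $j_q\le\tau$. If $t_q$ lies on the slide of $p$, then likewise $t_q\in P_p$, and (C2) gives $j_q=\tau$. But $\Gamma$ has the arc $p\to q$, so $p$ would have gone first.

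We obtain a solution. By (C3) and Lemma 5(b), it has at most $k$ backward moves.

**Solving the system.** Call a relation a *lattice* if it is closed under coordinatewise minimum and maximum.

The options of $p$ form a lattice. This is clear if $p$ does not fit. If it fits, the options in $[a,b]^2$ are defined by $i\le j$ and by separate conditions on $i$ and on $j$, so they form a lattice. Each remaining option is comparable with all options.

For $i\le j$ we have
$$\operatorname{med}(i,\theta,j)=\max(i,\min(\theta,j))=\min(j,\max(\theta,i)).$$
Thus $\pi_p(v)$ commutes with the maximum and the minimum of two options. Each constraint (C1) or (C2), restricted to options, is therefore a lattice on four variables. The following lemma handles (C3).

**Lemma 6.** *Consider variables over $[H]$ subject to lattice constraints, each given by its list of tuples. Suppose the variables are grouped into disjoint pairs $(i_p,j_p)$, each with one of $r$ colors. In time $2^{(rH)^{O(1)}}$ times a polynomial in the input size, one can find a satisfying assignment in which at most one pair of each color has $i_p<j_p$, or report that none exists.*

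*Proof.* We use deterministic flow augmentation [14, Theorem 1.2]:

> Given a digraph with a source and a sink, and an integer $\kappa$, one can list in time $2^{O(\kappa^4\log\kappa)}$ times a polynomial a family of sets of new infinite-capacity arcs with the following property. Every inclusion-minimal source–sink cut with at most $\kappa$ arcs remains a cut, and is a minimum cut, after one of these sets is added.

The way we apply it is modeled on the bundled-cut algorithm of [14], with colors in place of weights.

Create a node $[x\ge h]$ for each variable $x$ and each $h\in[H+1]$. Identify all nodes $[x\ge1]$ into a source $\top$, and all nodes $[x\ge H+1]$ into a sink $\bot$. Add the following *hard* arcs, of infinite capacity:

- $[x\ge h+1]\to[x\ge h]$ for all $x$ and $h\in[H]$;
- $[x\ge h]\to[y\ge\mu]$ for each constraint $R$, variables $x,y$ of $R$ (possibly equal), and $h\in[H]$. Here $\mu$ is the least value of $y$ among tuples of $R$ with $x\ge h$, or $H+1$ if there is no such tuple.

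Satisfying assignments correspond exactly to node sets that contain $\top$, omit $\bot$, and have no outgoing hard arc. Indeed, the true nodes of a satisfying assignment form such a set. Conversely, such a set is the set of true nodes of some assignment $\alpha$. For a variable $x$ of $R$, the tuples of $R$ with $x\ge\alpha(x)$ form a nonempty lattice whose least element is coordinatewise at most $\alpha$. The maximum of these least elements over all $x$ is the restriction of $\alpha$, which therefore lies in $R$.

Next add unit-capacity arcs $e_{p,h}\colon[j_p\ge h]\to[i_p\ge h]$ for $2\le h\le H$. A pair has $i_p<j_p$ exactly when one of its unit arcs leaves the set of true nodes. So we seek a set $Q$ of pairs, at most one per color, whose unit arcs separate $\top$ from $\bot$. The nodes still reachable from $\top$ then give the assignment.

Suppose that $Q$ exists, and let $C$ be a minimal cut among its unit arcs. Then $|C|\le rH$. Guess an augmentation that makes $C$ a minimum cut, and decompose a maximum flow into $|C|$ paths. Each path contains exactly one arc of $C$, and each arc of $C$ lies on exactly one path. Guess for each path the *label* $(c,h)$, where its arc of $C$ is $e_{p,h}$ and $p$ has color $c$. The labels are distinct.

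For each color $c$ that occurs in a label, let $p_c$ be the member of $Q$ of that color. Call a pair $p$ of color $c$ a *candidate* if, for every label $(c,h)$, the arc $e_{p,h}$ lies on the path with that label. The pair $p_c$ is a candidate.

Let paths $F$ and $F'$ have labels $(c,h)$ and $(c,h')$ with $h>h'$. Suppose that a candidate $q$ precedes a candidate $p$ on $F$ but follows it on $F'$. Then $p\ne p_c$. Otherwise we could avoid $C$ by following $F$ to $[j_q\ge h]$, then hard arcs to $[j_q\ge h']$, and then $F'$ to $\bot$. Discard every such $p$. The remaining candidates of each color now appear in the same order on all paths of that color.

Keep one pointer per color, initially at the first remaining candidate. We maintain that the pointer of $c$ is not beyond $p_c$. The pointers select one arc on each flow path, splitting it into a *prefix* and a *suffix*. No prefix contains an arc of $C$. If the selected arcs form a cut, we are done.

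Otherwise take a $\top$–$\bot$ path that avoids the selected arcs. Let $w$ be its first node on a suffix, and let $u$ be its last node on a prefix at or before $w$. By these choices, the part from $u$ to $w$ uses no arc of any flow path, and hence no arc of $C$. So $w$ is reachable from $\top$ without using $C$, and a suffix containing $w$ must contain an arc of $C$. The pointer for the color of that suffix is therefore strictly before its true position, and we advance it.

For the correct guesses this process ends with a cut after linearly many advances. A guess is abandoned if its flow exceeds $rH$ or a color runs out of candidates. ∎

We apply Lemma 6 with $r\le k$ and $H\le16k+1$ to each of the $k^{O(k)}n^k\log n$ guesses. This gives the running time of Theorem 4. ∎

## 4 Hardness of a single detoured pebble

We turn to lower bounds. Recall that SETH rules out an algorithm for CNF satisfiability that runs in time $2^{(1-\delta)\nu}$ times a polynomial, where $\nu$ is the number of variables and $\delta>0$ is fixed.

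**Theorem 7.** *The following hold for PMT on trees of maximum degree 3.*

*(i) Deciding whether $L+2k$ moves suffice is NP-hard, and W[2]-hard with parameter $k$.*

*(ii) Under SETH, for every fixed $k\ge2$ and $\varepsilon>0$, this cannot be decided in time $O(n^{k-\varepsilon})$.*

*(iii) Unless P = NP, there is a constant $c>0$ such that $\mathrm{OPT}-L$ cannot be approximated within a factor $c\log n$ in polynomial time, where $\mathrm{OPT}$ is the optimal number of moves.*

*(iv) Unless FPT = W[1], for no computable function $g(k)\ge k$ can a fixed-parameter algorithm distinguish $\mathrm{OPT}\le L+2k$ from $\mathrm{OPT}>L+2g(k)$.*

*All four remain true under the promise that, whenever the budget can be met (in (iii), the optimum), it can be met with only one designated pebble detoured.*

*Proof.* We reduce from Hitting Set. Let $\mathcal F$ be a nonempty family of nonempty subsets of $U=\{1,\dots,u\}$, and let $R\ge1$ be an integer. We build an instance such that, for every $b\le R$, a solution with at most $b$ backward moves exists if and only if some $b$ or fewer elements of $U$ meet all sets of $\mathcal F$.

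**Construction.** Start with a path $c_0,c_1,\dots,c_{u+1}$, the *spine*. The designated pebble $x$ travels from $c_0$ to $c_{u+1}$. Attach *leg* $i$ to each $c_i$. It consists of a path on $R$ vertices, its *corridor*, followed by a binary tree with as many leaves as are needed below.

For $F\in\mathcal F$, list the $\ell_F\ge2$ elements of $\{0,\dots,u+1\}\setminus F$ in increasing order, and repeat this list cyclically to obtain $w_0,w_1,\dots$. A *chain* for $F$ consists of:

- private leaves $y_0,\dots,y_M$, where $M=(2R+2)\ell_F$ and $y_j$ lies in leg $w_j$;
- pebbles $q_1,\dots,q_M$, where $q_j$ travels from $y_j$ to $y_{j-1}$.

Create $R+1$ chains for each $F$. The tree has maximum degree 3 and $O(R^2u|\mathcal F|)$ vertices, and it can be built in time nearly linear in that number.

**Structural observation.** The shortest paths of a chain for $F$ avoid every leg in $F$. The paths of any $\ell_F$ consecutive pebbles of the chain cover the corridors of all other legs. They also cover the spine, because one of them joins legs $0$ and $u+1$.

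**Correctness.** Given a hitting set $X$, move $x$ along the spine. At each $c_i$ with $i\in X$, let $x$ step into leg $i$. While it waits there, complete every unfinished chain whose set contains $i$, by sliding $q_1,q_2,\dots$ in order. Then return $x$ to the spine. This solution has $|X|$ backward moves, all made by $x$.

Conversely, take an atomic solution with $b\le R$ backward moves. Let $X$ be the set of $i\in U$ such that $x$ enters leg $i$. Every move of $x$ into or down a leg is backward. Hence $|X|\le b$, and $x$ never gets past a corridor.

Suppose that $X$ misses some $F\in\mathcal F$. At most $R$ pebbles are detoured, so some chain for $F$ consists of direct pebbles only. They slide in the order $q_1,q_2,\dots$, since the goal of each is the start of the one before. The pebble $x$ makes at most $2b+1$ slides, so it has at most $2b+2$ periods of rest. It spends each period on the spine or in the corridor of a leg outside $F$. By the observation, fewer than $\ell_F$ pebbles of the chain slide in each period. Thus fewer than $(2b+2)\ell_F\le M$ slide in total, a contradiction.

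**Consequences.** For (i), take $R=k$, where we may assume $k\le u$. Hitting Set is NP-hard [10] and W[2]-hard [9].

For (ii), we use the variable-splitting argument of Pătraşcu and Williams [17]. Divide the $\nu$ variables of a CNF formula into $k$ groups of size at most $\lceil\nu/k\rceil$. Let $U$ consist of all assignments to single groups. Form one set for each group, containing its assignments, and one set for each clause, containing the assignments that satisfy it. A hitting set of size $k$ exists exactly when the formula is satisfiable. With $R=k$, the tree has $2^{\nu/k}$ times polynomially many vertices. Time $O(n^{k-\varepsilon})$, where we may assume $\varepsilon\le1$, would then decide satisfiability in time $2^{(1-\varepsilon/k)\nu}$ times a polynomial.

For (iii), take $R=u$. Then $\mathrm{OPT}-L$ is exactly twice the minimum size of a hitting set. Approximating this size within some constant times the logarithm of the instance size is NP-hard [18], and $n$ is polynomial in the instance size.

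For (iv), take $R=g(k)$. Distinguishing domination number at most $k$ from domination number above $g(k)$ is not fixed-parameter tractable unless FPT = W[1] [13], and Dominating Set is a special case of Hitting Set. ∎

## 5 Hardness of a single cycle

In this section we show that, unless P = NP, Theorem 4 does not extend to a tree with one additional edge, even for $k=0$.

**Theorem 8.** *Deciding whether a PMG instance has a solution with $L$ moves is NP-complete, even on graphs of maximum degree 3 that have exactly one cycle, of length five.*

*Proof.* Membership in NP is clear. We reduce from 3-Partition through an intermediate problem.

**Roundabouts.** Identify the vertices of a 5-cycle with $\mathbb Z_5$. A *roundabout instance* has a set of *cars*, each with an entry $e\in\mathbb Z_5$ and two events:

- The car *enters* at gate $e$. This requires $e$ and $e+1$ to be empty, and places the car on $e+1$.
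- Later it *leaves* at gate $e+2$. This requires $e+2$ to be empty, and removes the car.

The instance also has precedence pairs $(\eta,\eta')$, each consisting of two events at the same gate. A *schedule* is a legal order of all events, starting from the empty cycle, in which $\eta$ precedes $\eta'$ for every such pair.

**From roundabouts to PMG.** We enforce the precedence pairs with auxiliary pebbles, in the spirit of the edge gadget of [11]. To each cycle vertex attach, by one edge, a binary tree with three leaves $f_\eta,g_\eta,h_\eta$ for each event $\eta$ at that gate. Then add the following.

- Attach a new leaf to $g_\eta$. It is the start of the car if $\eta$ is an entering event, and its goal otherwise.
- For each event $\eta$, an *opener* travels from $g_\eta$ to $h_\eta$, and a *closer* travels from $f_\eta$ to $g_\eta$.
- For each pair $(\eta,\eta')$, a *messenger* travels from a private leaf of a binary tree hung below $f_\eta$ to a private leaf of a binary tree hung below $h_{\eta'}$.

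The graph has maximum degree 3, and its shortest paths are unique.

Consider an atomic solution of length $L$. Each auxiliary pebble has one slide. A car has exactly one stop, at $e+1$, so its two slides are its two events. For a pair $(\eta,\eta')$, the vertices $g_\eta$, $f_\eta$, $h_{\eta'}$ and $g_{\eta'}$ force, respectively, the four inequalities
$$\eta<\text{closer of }\eta<\text{messenger}<\text{opener of }\eta'<\eta'.$$
Hence the solution yields a schedule.

Conversely, given a schedule, process its events in order. For an event $\eta$, slide its opener, perform $\eta$, slide its closer, and then slide the messengers of all pairs $(\eta,\eta')$. Such a messenger is unobstructed, because $f_\eta$ has been vacated and $h_{\eta'}$ is still empty. This gives a solution of length $L$.

**Construction.** Let $a_1,\dots,a_{3m}\in(K/4,K/2)$ be integers with sum $mK$. Deciding whether they split into triples of sum $K$ is strongly NP-complete [10]. As in the classical sequencing reductions of [10], we pack jobs between fixed separators.

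A *train of length $\ell$* consists of cars $q_0,\dots,q_{5\ell}$, where $q_i$ has entry $2i \bmod 5$. The car $q_{i+1}$ is the *successor* of $q_i$, and it must enter before $q_i$ leaves. Both of these events are at gate $2i+2$.

Put $\beta=5K+4$ and $M=m\beta+1$. Create:

- two *clock* trains $A$ and $B$ of length $M$;
- a *job* train of length $5a_i$ for each $i$;
- single *separator* cars $z_0,\dots,z_m$ with entry 0.

For cars with entry 0, write $p\prec q$ to require that $p$ enters before $q$ enters. We impose
$$A_0\prec A_5\prec\dots\prec A_{5M},\qquad A_{5r\beta}\prec z_r\prec A_{5r\beta+5}\quad(0\le r\le m),$$
$$B_0\prec z_0,\qquad z_m\prec B_{5M},\qquad z_0\prec\operatorname{first}(J)\prec\operatorname{last}(J)\prec z_m\quad\text{for each job }J.$$
The instance has size polynomial in $m$ and $K$.

**From a partition to a schedule.** Suppose the cars are assigned to distinct integer steps so that the car of step $s$, if any, has entry $-s \bmod 5$. In step $s$, let that car enter, and then let the car of step $s-3$ leave. This is legal. At the start of step $s$, only the cars of steps $s-1,s-2,s-3$ can be on the cycle, and they occupy $-s+2,-s+3,-s+4$. A train meets the entry condition and its own precedence pairs if its cars receive steps $s,s+3,s+6,\dots$ with $s\equiv0\pmod5$.

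Start $A$ at step 0 and $B$ at step 5. The steps congruent to 1 modulo 3 remain free. Call step $10+15j$ *tick $j$*, and place $z_r$ at tick $r\beta$. There are $5K+3$ ticks strictly between consecutive separators. The job for $a_i$, if started at a tick, spans $5a_i+1$ ticks. So the three jobs of a triple fit into one gap, and all requirements $\prec$ are met.

**From a schedule to a partition.** Fix a schedule. Call a car *stuck* if it has entered and has a successor that has not. A stuck car is on the cycle.

**Lemma 9.** *Suppose that at least three cars are stuck just before a car $p$ enters at gate $e$. Then exactly three are stuck, they occupy $e+2,e+3,e+4$, and $p$ is the successor of the car on $e+4$.*

*Proof.* The vertices $e$ and $e+1$ are empty, which gives the first two claims. After $p$ enters, only $e$ is empty. No car can enter, and only the car on $e+4$ has room to leave. The schedule must continue, so that car is no longer stuck. Hence $p$ is its successor. ∎

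Let $J$ be a job of length $\ell$. Its *period* runs from the entry of its first car to the entry of its last. Inside this period, each of $A$, $B$ and $J$ has a stuck car, because its first car has entered and its last has not. By Lemma 9, each of the three trains has exactly one stuck car just before every further entry in the period, and the entering car is the successor of one of them. In particular, no separator and no first car of another job enters. So the periods of the jobs are disjoint, and each lies between two consecutive separators.

No car of $J$ enters before $\operatorname{first}(J)$. Otherwise $A$, $B$ and $J$ would all have stuck cars when $\operatorname{first}(J)$ enters, although it is not a successor. The remaining $5\ell$ cars of $J$ therefore enter during the period, in order.

The three trains also take turns. After an entry at gate $e$ in the period, other than the last one, the new car is stuck on $e+1$ and $e$ is empty. By Lemma 9, the three stuck cars occupy consecutive vertices at the next entry, and these must be $e+1,e+2,e+3$. The next car to enter is the successor of the car on $e+3$. Thus each entry releases the frontmost stuck car and puts a car of the same train at the back.

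It follows that exactly one car of $A$ enters between any two consecutive cars of $J$. So $5\ell$ consecutive cars of $A$ enter during the period, and $\ell$ of them have an index divisible by 5. Exactly $\beta$ such cars enter between two consecutive separators. The jobs in any one gap therefore satisfy $\sum5a_i\le5K+4$, that is, $\sum a_i\le K$. The total over the $m$ gaps is $mK$, so every gap has sum exactly $K$. By the bounds on the $a_i$, every gap holds three jobs. ∎

Theorem 8 has no analogue for a triangle unless P = NP. If every 2-connected component of $G$ is a clique, then shortest paths are unique and have no stops. By Lemma 3, the acyclicity test of Section 2 then decides whether $L$ moves suffice.

## 6 Conclusion

Optimal labeled pebble motion on trees is polynomial for every fixed excess over the shortest-path bound. With $k$ backward moves the exponent is at most $k+O(1)$, and under SETH it is at least $k$ for $k\ge2$. The two proofs locate the difficulty in the choice of places. One known pebble choosing $k$ places gives the lower bound. Once the places and the deep pebbles are known, the remaining problem is fixed-parameter tractable.

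Several cases remain open. Our lower bound needs legs that branch, so it does not cover the subdivided stars of [11]. Is PMT on subdivided stars fixed-parameter tractable in $k$? For graphs with one cycle, attaining $L$ is polynomial at cycle length three and NP-complete at length five, and we do not know the answer for length four. Finally, Theorem 7(iii) invites a matching algorithm: can $\mathrm{OPT}-L$ be approximated on trees within a polylogarithmic factor?
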